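\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\law}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{The Price of Removing the Projection in Nonlinear Markovian\\ Stochastic Approximation With Constant Stepsize}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast stochastic approximation (SA) with Markovian data, nonlinear updates and constant stepsize $\alpha$ converges to its stationary law when the iterates are not projected. For projected SA with a $\mu$-strongly monotone mean field, Huo, Zhang, Chen and Xie proved geometric convergence with an exponent of order $\alpha\mu$. They asked whether one can do without both projection and noise minorization. We show that convergence survives, for Lipschitz noise fields, but the rate does not. If the noise has $p\ge2$ moments, then as $\alpha\to0$ the worst-case exponent in the Wasserstein-$q$ distance, $1\le q\le p$, is
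\[
(1+o(1))\,\alpha\mu\,\min\Big\{1,\frac{p\mu}{q\Lambda}\Big\},
\]
where $\Lambda-\mu$ is the one-sided Lipschitz constant of a single update. The number of moments needed to keep the rate therefore grows with the condition number $\kappa$. The lower bound is attained by SGD in three dimensions, with an exactly quadratic population loss and data that become independent after two steps. Light tails do not remove the effect. With Gaussian noise and mixing time $\tau$, the worst-case exponent over the usual stepsize range has order $\min\{\alpha\mu,1/(\tau\kappa^3)\}$, whereas linear SA reaches $1/(\tau\kappa^2)$. Both losses require memory and nonlinearity together.
\end{abstract}

\section{Introduction}

Stochastic approximation (SA) seeks the root $\theta^*$ of a mean field $\bar g(\theta)=\E_{x\sim\pi}[g(\theta,x)]$ through the recursion
\begin{equation}\label{eq:sa}
\theta_{k+1}=\theta_k+\alpha\big(g(\theta_k,x_k)+\xi_{k+1}(\theta_k)\big).
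\end{equation}
Here $(x_k)$ is a Markov chain with stationary law $\pi$, and $(\xi_k)$ is independent noise. With a constant stepsize $\alpha$, one expects the law of $\theta_k$ to converge to a stationary law $\nu_\alpha$. Bias expansions, extrapolation and Gaussian approximations all describe $\nu_\alpha$. The speed of convergence determines how long one must wait before they describe the algorithm.

Suppose that $\bar g$ is $\mu$-strongly monotone and $g$ is $L$-Lipschitz. The Wasserstein distance to $\nu_\alpha$ is known to decay like $e^{-c\alpha\mu k}$ for i.i.d.\ data \cite{DDB} and for linear updates \cite{HCX}. Huo, Zhang, Chen and Xie \cite{HZCX} obtained the same rate with Markovian data and nonlinear updates together, provided that the iterates are projected onto a ball of radius $\beta$. Their admissible stepsize tends to zero as $\beta\to\infty$. Without projection they need either an asymptotically linear $g$ or a minorization condition on the noise, and in the latter case the rate is not quantified. They leave open whether projection and minorization can both be dropped.

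The projection is almost never active when $\alpha$ is small, so it is natural to regard it as a device of the proof. We show that it changes the rate of convergence by a factor as large as the condition number $\kappa=L/\mu$.

\paragraph{Our Contributions.}
Let $\Lambda$ be such that $\langle\theta-\theta',g(\theta,x)-g(\theta',x)\rangle\le(\Lambda-\mu)\|\theta-\theta'\|^2$ for every $x$. One can always take $\Lambda=L+\mu$. For $p\ge2$ and $1\le q\le p$, put
\begin{equation}\label{eq:rho}
\rho_{p,q}:=\mu\min\Big\{1,\frac{p\mu}{q\Lambda}\Big\}.
\end{equation}

Our main result is a lower bound (Theorem~\ref{thm:lower}). We construct an SGD problem in $\R^3$ whose noise has $p$ moments and whose convergence exponent in $W_q$ is at most $(1+\eps)\alpha\rho_{p,q}$. The problem does not depend on $\alpha$. The bound holds for every small stepsize and almost every initialization, with a prefactor polynomial in $\alpha$. For $p=q=2$, the setting of \cite[Theorem 4.1]{HZCX}, the exponent falls from order $\alpha\mu$ to order $\alpha\mu/\kappa$.

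We match this bound, including its constant (Theorem~\ref{thm:upper}). Without projection or minorization, the recursion has a unique stationary law and approaches it with exponent at least $(1-\eps)\alpha\rho_{p,q}$. The statement is non-asymptotic and dimension-free. It answers the question of \cite{HZCX} for Lipschitz noise fields.

Finally, we treat light-tailed noise (Theorem~\ref{thm:light}). Over the customary range $\alpha\tau\lesssim\mu/L^2$, where $\tau$ is the mixing time, the worst-case exponent has order $\min\{\alpha\mu,1/(\tau\kappa^3)\}$. The last factor $\kappa$ of that range brings no further speed.

\paragraph{Related work.}
The closest results are Theorems 4.1, 4.3 and C.1 of \cite{HZCX}. That paper identifies the correlation between $x_k$ and $\theta_k$ inside the Jacobian $g'(\theta_k,x_k)$ as the obstacle to its coupling proof. Our example shows that this correlation slows down the law of the iterates, so no other proof can recover the rate. Section~\ref{sec:related} discusses later work and the sources of our techniques.

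\paragraph{Notations.}
We write $\|\cdot\|$ for Euclidean and operator norms, $g'$ for the Jacobian in $\theta$, and $\law(\cdot)$ for a law. The Wasserstein distance of order $q$ is $W_q$, and total variation distance takes values in $[0,1]$. The symbols $c,C,c_0,C_1,\dots$ are positive universal constants. The symbol $\Gamma$ is a finite positive constant that does not depend on $\alpha$ or on the time index. Unnumbered constants may change between occurrences.

\section{Problem Setup and Preliminaries}

We study \eqref{eq:sa} in $\R^d$, started from a deterministic pair $(x_0,\theta_0)$. All maps are measurable.

\begin{assumption}[Uniform Ergodicity]\label{a:mix}
The chain $(x_k)$ has a standard Borel state space, kernel $P$ and stationary law $\pi$. For some integer $\tau\ge1$, $\sup_{x,x'}\|P^\tau(x,\cdot)-P^\tau(x',\cdot)\|_{\rm TV}\le1/2$.
\end{assumption}

\begin{assumption}[Monotonicity]\label{a:mono}
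There are $\mu,\Lambda>0$ such that, for all $\theta,w,x$,
\[
\langle w,\bar g(\theta+w)-\bar g(\theta)\rangle\le-\mu\|w\|^2,\qquad
\langle w,g(\theta+w,x)-g(\theta,x)\rangle\le(\Lambda-\mu)\|w\|^2 .
\]
\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
For every $x$, the map $g(\cdot,x)$ is differentiable, $\|g'(\cdot,x)\|\le L$, and $g'(\cdot,x)$ is $M$-Lipschitz. At the root $\theta^*$ of $\bar g$ we have $\|g(\theta^*,x)\|\le\sigma$, where $\sigma>0$.
\end{assumption}

\begin{assumption}[Noise with $p$ Moments]\label{a:noise}
The random fields $\xi_k$ are i.i.d., independent of the data, centered at every $\theta$, and almost surely $L$-Lipschitz. For a given real $p\ge2$, $\E\|\xi_1(\theta^*)\|^p\le\sigma^p$.
\end{assumption}

These assumptions force $\mu\le L$. The second inequality in Assumption~\ref{a:mono} only introduces a parameter, since it holds with $\Lambda=2L$. For SGD with convex sample losses it holds with $\Lambda=\mu$.

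The only requirement beyond Assumptions 1--4 of \cite{HZCX} is that $\xi_k$ be Lipschitz. This is the first part of Assumption 6 there, and the coupling argument of that paper also uses it. It is automatic for additive noise. Our $p$ counts moments and corresponds to their $2p$.

\section{Analytical Challenges and Techniques}\label{sec:ideas}

This section is an informal guide to the proofs in the appendices.

Let $w_k$ be the difference of two runs that share their data and noise. For i.i.d.\ data, expanding the square gives $\E\|w_{k+1}\|^2\le(1-2\alpha\mu+4\alpha^2L^2)\E\|w_k\|^2$ for $k\ge1$. For affine updates, $w_k$ obeys a closed recursion and again contracts with exponent close to $\alpha\mu$ (see the end of Appendix~\ref{app:weight}). In both cases the location of the two runs is irrelevant.

With memory and nonlinearity the location matters. At distance $1/\alpha$ from $\theta^*$, one step has length of order one. A single sample can then leave a mark on $\theta_k$ that a function with bounded derivatives can read. If the next sample is correlated with that mark, the Jacobian along the trajectory need not average to $\bar g'$.

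\paragraph{The lower bound.}
We use coordinates $\theta=(a,b,z)$ and data $x_k=(y_k,y_{k+1})$, where the $y_k$ are i.i.d.\ signs. Each step changes $\log(a/b)$ by a small multiple of $y_{k+1}-y_k$. These changes telescope. Hence, if $(a,b)$ starts far out and close to the diagonal, the sign of $a_k-b_k$ equals $y_k$ for the whole excursion. The coordinate $z$ grows at rate about $-\mu+\Lambda y_k\tanh(\delta(a_k-b_k))$. For every frozen $\theta$ this rate has mean $-\mu$, but along the excursion it is close to $\Lambda-\mu$.

Measure time in units of $1/\alpha$. Over a horizon $T$, an excursion of duration $T\mu/\Lambda$ at the end cancels all the contraction of $z$. Since $(a,b)$ returns at rate $\mu$, the excursion must start at distance about $e^{\mu\cdot T\mu/\Lambda}$. Noise with only $p$ moments produces such a jump with probability about $e^{-p\mu^2T/\Lambda}$. This gives the second term in \eqref{eq:rho}.

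\paragraph{The upper bound.}
We track $\|w_k\|^sh(\theta_k)^p$, where $h(\theta)=(1+\|\theta-\theta^*\|^2/R^2)^{1/2}$ and $s$ may be much smaller than one. The usual correction by a Poisson equation averages the Jacobian, but its error grows with $\|\theta_k\|$. We therefore apply only a fraction $h^{-2}$ of that correction. The remaining fraction of the Jacobian costs at most $s\Lambda(1-h^{-2})$ in growth rate, while the weight $h^p$ decays at rate $p\mu(1-h^{-2})$. The two have the same profile in $\theta$ and cancel when $s=p\mu/\Lambda$. This cancellation yields the exact constant.

\section{Main Results}

\subsection{Weak Convergence without Projection or Minorization}

We begin with the upper bound, because it also provides the stationary law.

\begin{thm}[Ergodicity of Unprojected SA]\label{thm:upper}
There is a universal $c_0\in(0,1/2]$ with the following property. Let Assumptions~\ref{a:mix}--\ref{a:noise} hold, let $q\in[1,p]$ and $\eps\in(0,1/2]$, and suppose that
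\[
\alpha\tau(pL^2+M\sigma)\le c_0\eps\mu .
\]
Then $(x_k,\theta_k)$ has a unique invariant law. Its second marginal $\nu_\alpha$ has a finite $p$-th moment, and for all $(x_0,\theta_0)$ and $k\ge0$,
\[
W_q^q(\law(\theta_k),\nu_\alpha)\le\Gamma\,(1+\|\theta_0-\theta^*\|^p)\,\exp\big(-(1-\eps)\,q\alpha\rho_{p,q}\,k\big).
\]
The constant $\Gamma$ depends only on $\eps$, $p$, $q$, $\mu/\Lambda$ and $\sigma/L$.
\end{thm}

The proof is in Appendix~\ref{app:upper}.

\subsection{A Matching Lower Bound}

Let $(y_k)$ be i.i.d.\ uniform signs and let $x_k=(y_k,y_{k+1})$. This chain has four states, and $P^2(x,\cdot)=\pi$ for every $x$. For $\theta=(a,b,z)$ and $x=(y,y')$, define
\begin{equation}\label{eq:loss}
f(\theta,x)=\frac\mu2\|\theta\|^2-\frac{\delta K}{4}(y'-y)(a^2-b^2)-Ky\tanh\big(\delta(a-b)\big)(1-\cos z).
\end{equation}
The population loss is $\E_\pi f(\theta,x)=\frac\mu2\|\theta\|^2$.

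\begin{thm}[Lower Bound]\label{thm:lower}
Let $\Lambda>\mu>0$, $p\ge2$ and $\eps\in(0,1/2]$. There are $\delta,K,\alpha_0,k_0>0$ and an additive noise $\xi$ such that $g=-\nabla f$ satisfies Assumptions~\ref{a:mix}--\ref{a:noise} with these $\mu,\Lambda,p$, with $\tau=2$ and $L=\Lambda+\mu$, and the following holds. For every $x_0$ and every $\theta_0$ with $z_0\ne0$ there is $\Gamma$ such that, for all $\alpha\le\alpha_0$, $k\ge k_0$ and $q\in[1,p]$,
\begin{equation}\label{eq:lower}
W_q^q(\law(\theta_k),\nu_\alpha)\ \ge\ \E|z_k|^q\ \ge\ \Gamma^{-1}\alpha^{3p+3}\exp\big(-(1+\eps)\,q\alpha\rho_{p,q}\,k\big).
\end{equation}
Moreover, $\|\E\theta_k-\int\theta\,d\nu_\alpha\|\ge\E|z_k|$, so the bound for $q=1$ also applies to the mean.
\end{thm}

The proof is in Appendix~\ref{app:lower}. All derivatives of $g$ are bounded and the noise is additive, so the example also satisfies Assumptions 1--4 of \cite{HZCX}.

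To combine the two theorems, define the \emph{convergence exponent} of a problem by
\[
r_q(\alpha):=\inf_{x_0,\theta_0}\ \liminf_{k\to\infty}\ -\frac1k\log W_q(\law(\theta_k),\nu_\alpha).
\]

\begin{cor}[Exact Exponent]\label{cor:exact}
Fix $\mu,\Lambda>0$, $p\ge2$ and $q\in[1,p]$. Taking the infimum over all problems that satisfy Assumptions~\ref{a:mix}--\ref{a:noise} with these $\mu,\Lambda,p$,
\[
\inf\ \liminf_{\alpha\downarrow0}\frac{r_q(\alpha)}\alpha=\mu\min\Big\{1,\frac{p\mu}{q\Lambda}\Big\}.
\]
\end{cor}

For $\Lambda>\mu$ this follows by letting $\eps\to0$ in the two theorems. For $\Lambda\le\mu$ the right side equals $\mu$, which is attained by $g(\theta,x)=-\mu\theta$ and $\xi=0$. In particular, $p$ moments guarantee the exponent $(1-o(1))\alpha\mu$ in $W_2$ if and only if $p\ge2\Lambda/\mu$.

\subsection{Light-Tailed Noise}

If the noise has all moments, Theorem~\ref{thm:upper} gives the exponent $(1-o(1))\alpha\mu$ as $\alpha\to0$. The next result determines how small $\alpha$ has to be. Put $c_1=c_0/8$.

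\begin{thm}[Saturation of the Exponent]\label{thm:light}
Consider stepsizes with $\alpha\tau L^2\le c_1\mu$, and let $q\in[1,2]$.
\begin{enumerate}
\item[(a)] Let Assumptions~\ref{a:mix}--\ref{a:noise} hold with $M\sigma\le L^2$. Suppose also that $\E\|\xi_1(\theta^*)\|^p\le(p\sigma)^p$ for all $p\ge2$. Then
\[
r_q(\alpha)\ge c\min\{\alpha\mu,\ \mu^3/(\tau L^3)\}.
\]
\item[(b)] For all $\mu>0$, $L\ge128\mu$ and integers $\tau\ge2$, there is a problem satisfying the hypotheses of (a) such that, for all these stepsizes,
\[
r_q(\alpha)\le C\min\{\alpha\mu,\ \mu^3/(\tau L^3)\}.
\]
It is SGD in $\R^3$ with population loss $\frac\mu2\|\theta\|^2$, eight data states, and additive Gaussian noise in two coordinates.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:light}. In (b), a slightly atypical stretch of the data sustains the excursion, so no heavy-tailed input is needed. The largest exponent available in this stepsize range has order $1/(\tau\kappa^3)$. For affine updates the same range gives order $1/(\tau\kappa^2)$.

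\subsection{Algorithmic Implications}

\paragraph{Burn-in.}
The slowdown is visible at accuracies polynomial in $\alpha$. Take $p=q=2$ and $\Lambda>\mu$, and ask for $W_2\le\alpha^N$. Theorem~\ref{thm:upper} shows that the first of the following numbers of steps always suffices. Theorem~\ref{thm:lower} shows that the second can be necessary:
\[
\frac{\Lambda}{\mu}\cdot\frac{N\log(1/\alpha)+O(1)}{(1-\eps)\alpha\mu},
\qquad
\frac{\Lambda}{\mu}\cdot\frac{(N-9/2)\log(1/\alpha)-O(1)}{(1+\eps)\alpha\mu}.
\]

\paragraph{The projection radius cannot be eliminated.}
For projected SA, \cite[Theorem 4.1]{HZCX} bounds $W_2$ by a constant times $(1-\alpha\mu)^{k/2}$. No version of this bound can have both its constant and its stepsize condition independent of $\beta$.

Indeed, take the example with $p=2$, $\Lambda=4\mu$ and $\eps=1/2$, and fix a small $\alpha$. The update and the projection both preserve the plane $\{z=0\}$, so the projected stationary law is carried by that plane. A bound uniform in $\beta$ would give $\E z_k^2\le\Gamma e^{-\alpha\mu k}$ for every $\beta$. As $\beta\to\infty$ the projected iterates converge almost surely to the unprojected ones, which would inherit this bound by Fatou's lemma. But the exponent in \eqref{eq:lower} is $\frac34\alpha\mu$.

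\paragraph{Convex sample losses.}
When $\Lambda\le\mu$, we have $\rho_{p,q}=\mu$ for all $q\le p$. This covers SGD for generalized linear models with convex surrogate losses, whenever our assumptions hold. For these problems two moments give the full rate, and the projection can be dropped at no cost.

\section{Related Work}\label{sec:related}

\textbf{SA with constant stepsize.}
Convergence to a stationary law is proved in \cite{DDB} for SGD with i.i.d.\ data, in \cite{HCX} for Markovian linear SA, and in \cite{HZCX} for the nonlinear Markovian cases described above. Allmeier and Gast \cite{AG} study the bias under Markovian noise. Wang et al.\ \cite{WWN} prove geometric Wasserstein convergence and a Gaussian approximation for additive Markovian noise, and Seo \cite{Seo} gives a sharp Gaussian approximation for SGD with such noise. With additive noise the Jacobian does not depend on the data, so the effect studied here is absent. Zhang, Mao and Mukherjee \cite{ZMM} obtain contraction rates for Markovian SGD at flat minima. Zhang and Xie \cite{ZX} treat contractive SA with multiplicative Markovian noise and identify the scaled stationary law as $\alpha\to0$. Lower bounds such as those of \cite{SCA} concern the optimization error. We are not aware of an earlier result showing that the order $\alpha\mu$ can fail under our assumptions, or identifying the exponent that replaces it.

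\textbf{Techniques.}
Correcting a Lyapunov function by a Poisson equation is classical \cite{BMP,KY}, as is the backward construction of a stationary law \cite{DF}. Weighting a distance by a Lyapunov function is the idea behind \cite{Ste,HMS,QH,QBG}. What we add is the partial correction of Section~\ref{sec:ideas}. That multiplicative noise limits the number of stationary moments goes back to Kesten \cite{Kes}; see \cite{SY} for linear SA. Invariant subspaces that attract typical orbits and repel rare ones are known in dynamics under the name of bubbling \cite{ABS}. In our example the mean field contracts at the same rate everywhere, and the repulsion comes from the memory of the data.

\section{Conclusion}

Nonlinear Markovian SA with Lipschitz noise fields converges in law without projection or minorization, and its worst-case exponent as $\alpha\to0$ is $\alpha\mu\min\{1,p\mu/(q\Lambda)\}$. Our examples add no noise in the slow coordinate, so they do not determine the best rate under the minorization assumption of \cite{HZCX}. Theorem~\ref{thm:light}(b) concerns the exponent as $k\to\infty$ and gives no polynomial prefactor. We also do not know the exact exponent in dimensions one and two.

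\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Translate so that $\theta^*=0$, and put $\eta=c_0\eps$. By the choice of $c_0$, we may assume that $\eta$ is below any universal threshold that we need. Since $\mu\le L$,
\begin{equation}\label{eq:small}
\alpha\tau pL^2\le\eta\mu,\qquad \alpha\tau M\sigma\le\eta\mu,\qquad \alpha\tau pL\le\eta .
\end{equation}

\subsection{Preliminaries}

For a bounded vector- or matrix-valued function $\psi$ of $x$, Assumption~\ref{a:mix} gives $\|P^j\psi(x)-\pi\psi\|\le2\cdot2^{-\lfloor j/\tau\rfloor}\sup\|\psi\|$. These bounds sum over $j\ge0$ to $4\tau\sup\|\psi\|$. Hence $\hat g(\theta,x):=\sum_{j\ge0}\big(P^jg(\theta,\cdot)(x)-\bar g(\theta)\big)$ satisfies
\begin{equation}\label{eq:poisson}
g+P\hat g=\hat g+\bar g,\qquad \|\hat g\|\le4\tau(\sigma+L\|\theta\|),\qquad\|\hat g'\|\le4\tau L,\qquad \hat g'\text{ is $4\tau M$-Lipschitz in }\theta .
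\end{equation}

Fix any $s\in(0,p]$. The universal constants below do not depend on $s$. Define
\[
R=\frac\sigma L\sqrt{\frac ps},\qquad h=\Big(1+\frac{\|\theta\|^2}{R^2}\Big)^{1/2},\qquad H=h^p,\qquad u=\frac{\|\theta\|}{Rh},\qquad v=\Big(\frac sp+u^2\Big)^{1/2}.
\]
Then $u^2=1-h^{-2}$ and $v\le\sqrt2$, and $h$ is $(1/R)$-Lipschitz. Direct computation gives
\begin{equation}\label{eq:H}
\nabla H=\frac{p\,h^{p-2}}{R^2}\,\theta,\qquad\|\nabla^2H\|\le\frac{p^2h^{p-2}}{R^2},\qquad\sigma+L\|\theta\|\le\sqrt2\,LRhv .
\end{equation}

In one-step estimates, plain symbols refer to time $k$ and a subscript $+$ refers to time $k+1$. We write $\E_k$ for expectation given $x_0,\dots,x_k,\xi_1,\dots,\xi_k$. Put $\Delta=\theta_+-\theta$ and $Z=\|\Delta\|/(Rh)$. By Minkowski's inequality,
\begin{equation}\label{eq:step}
(\E_k\|\Delta\|^p)^{1/p}\le2\alpha(\sigma+L\|\theta\|),\qquad\text{so}\qquad(\E_kZ^p)^{1/p}\le3\alpha Lv .
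\end{equation}
H\"older's inequality and $\alpha pL\le1$ now give
\begin{equation}\label{eq:Z}
\E_k\big[Z^j(1+Z)^{p-j}\big]\le C(\alpha Lv)^j,\qquad j=0,1,2 .
\end{equation}
Every point $\tilde\theta$ on the segment from $\theta$ to $\theta_+$ satisfies
\begin{equation}\label{eq:segment}
h(\tilde\theta)\le h\cdot(1+Z),\qquad\sigma+L\|\tilde\theta\|\le LRh\,(\sqrt2v+Z).
\end{equation}
The gradients of $h^p$ and $h^{p-2}$ both have norm at most $ph^{p-1}/R$. So \eqref{eq:Z} and \eqref{eq:segment} imply
\begin{equation}\label{eq:crude}
\E_kH_+\le CH,\qquad\E_k|H_+-H|+\E_k|h_+^{p-2}-h^{p-2}|\le C\alpha pLH .
\end{equation}

\subsection{Drift of the Weight}\label{app:weight}

Let $J(\theta,x)=\langle\nabla H(\theta),\hat g(\theta,x)\rangle$ and $\tilde H=H+\alpha J$. By \eqref{eq:poisson} and \eqref{eq:H},
\begin{equation}\label{eq:equiv}
|\tilde H-H|\le8\alpha\tau pLH\le8\eta H .
\end{equation}
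In particular, $H/2\le\tilde H\le2H$.

\begin{lem}\label{lem:drift}
We have
\begin{align}
\E_k\tilde H_+&\le\tilde H-\alpha\mu pu^2H+C\eta\alpha\mu(s+pu^2)H,\label{eq:d1}\\
\E_k\tilde H_+&\le\big(1-(1-C\eta)\alpha\mu p\big)\tilde H+\alpha\mu p\,h^{p-2},\label{eq:d2}\\
\E H(\theta_k)&\le4e^{-\alpha\mu pk/4}H(\theta_0)+2^{p+1}.\label{eq:d3}
\end{align}
\end{lem}

\begin{proof}
Taylor's formula, \eqref{eq:H} and \eqref{eq:segment} give
\[
|H_+-H-\langle\nabla H,\Delta\rangle|\le p^2H(1+Z)^{p-2}Z^2 .
\]
By \eqref{eq:poisson} and \eqref{eq:H}, $\|\nabla_\theta J\|\le8\tau p^2h^{p-2}(\sigma+L\|\theta\|)/R^2$. Therefore
\[
\alpha|J(\theta_+,x_+)-J(\theta,x_+)|\le8\alpha\tau p^2LH(1+Z)^{p-2}(\sqrt2v+Z)Z .
\]
By \eqref{eq:Z} and \eqref{eq:small}, both right sides have conditional expectation at most
\[
C\alpha^2\tau p^2L^2v^2H\le C\eta\alpha\mu(s+pu^2)H .
\]
Up to this error, $\E_k\tilde H_+$ equals $H+\alpha\langle\nabla H,g+P\hat g\rangle=\tilde H+\alpha\langle\nabla H,\bar g\rangle$. Strong monotonicity gives $\langle\nabla H,\bar g\rangle\le-\mu pu^2H$, which proves \eqref{eq:d1}.

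Inequality \eqref{eq:d2} follows from $u^2H=H-h^{p-2}$, $s+pu^2\le2p$ and \eqref{eq:equiv}. Separating the cases $h\ge2$ and $h<2$ shows that $h^{p-2}\le H/4+2^{p-2}\le\tilde H/2+2^{p-2}$. Thus $\E_k\tilde H_+\le(1-\alpha\mu p/4)\tilde H+\alpha\mu p\,2^{p-2}$. Iterating gives \eqref{eq:d3}.
\end{proof}

The lemma also justifies our comparison with affine updates. If $g$ and $\xi$ are affine, the difference $w_k$ of two runs solves the homogeneous version of \eqref{eq:sa}. That recursion satisfies our assumptions with $M=0$ and every $\sigma>0$. Iterate \eqref{eq:d2} with $p=s=2$, multiply by $R^2$, and let $\sigma\to0$. The result is $\E\|w_k\|^2\le4e^{-2(1-C\eta)\alpha\mu k}\|w_0\|^2$.

\subsection{Weighted Contraction}

Let $(\theta_k)$ and $(\theta'_k)$ share their data and noise, and put $w_k=\theta'_k-\theta_k$.

\begin{proposition}\label{prop:contract}
There are universal $C_1,C_2$ such that the following holds. If $s\Lambda\le(1-C_1\eta)p\mu$ and $\lambda:=(1-C_2\eta)\alpha\mu s$, then
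\[
\E\big[\|w_k\|^sH(\theta_k)\big]\le4e^{-\lambda k}\|w_0\|^sH(\theta_0).
\]
\end{proposition}

\begin{proof}
We may assume $w_0\neq0$. Since $\|w_+-w\|\le2\alpha L\|w\|\le\|w\|/2$, the difference never vanishes. Define
\[
\gamma(\theta,w,x)=\frac{\langle w,g(\theta+w,x)-g(\theta,x)\rangle}{\|w\|^2},
\]
and define $\bar\gamma$ and $\hat\gamma$ in the same way from $\bar g$ and $\hat g$. Then
\[
\gamma\le\Lambda-\mu,\qquad\bar\gamma\le-\mu,\qquad P\hat\gamma=\hat\gamma-\gamma+\bar\gamma .
\]
By \eqref{eq:poisson}, $|\hat\gamma|\le4\tau L$, the function $\hat\gamma$ is $4\tau M$-Lipschitz in $\theta$, and $\|\nabla_w\hat\gamma\|\le8\tau L/\|w\|$. Hence
\begin{equation}\label{eq:gammahat}
|\hat\gamma(\theta_+,w_+,x_+)-\hat\gamma(\theta,w,x_+)|\le4\tau M\|\Delta\|+C\alpha\tau L^2 .
\end{equation}

Our Lyapunov function is
\[
\Phi(\theta,w,x)=\|w\|^s\big(\tilde H+\alpha s\,h^{p-2}\hat\gamma\big).
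\]
By \eqref{eq:small} and \eqref{eq:equiv}, it lies between $(1-12\eta)\|w\|^sH$ and $(1+12\eta)\|w\|^sH$. With $Y=\|w_+\|^s/\|w\|^s$, write
\[
\frac{\Phi_+}{\|w\|^s}=\tilde H_++\underbrace{(Y-1)H}_{T_1}+\underbrace{(Y-1)(\tilde H_+-H)}_{T_2}+\underbrace{\alpha s\,Yh_+^{p-2}\hat\gamma_+}_{T_3}.
\]
The first term is controlled by \eqref{eq:d1}.

\emph{The terms $T_1$ and $T_2$.} Within distance $2\alpha L$ of the unit sphere, the function $\|\cdot\|^s$ has gradient at most $Cs$ and Hessian at most $Csp$ in norm. Since the noise is centered, it follows that
\[
|Y-1|\le C\alpha sL,\qquad\E_k(Y-1)\le\alpha s\gamma+C\alpha^2spL^2 .
\]
By \eqref{eq:crude} and \eqref{eq:equiv}, $\E_k|\tilde H_+-H|\le C\alpha\tau pLH$. Using \eqref{eq:small}, we obtain
\begin{equation}\label{eq:T12}
\E_k(T_1+T_2)\le\alpha s\gamma H+C\eta\alpha\mu sH .
\end{equation}

\emph{The term $T_3$.} Decompose
\[
Yh_+^{p-2}\hat\gamma_+=h^{p-2}\hat\gamma(\theta,w,x_+)+(Yh_+^{p-2}-h^{p-2})\hat\gamma_++h^{p-2}\big(\hat\gamma_+-\hat\gamma(\theta,w,x_+)\big).
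\]
The first summand has conditional mean $h^{p-2}(\hat\gamma-\gamma+\bar\gamma)$. By \eqref{eq:crude} and the bounds on $|Y-1|$ and $|\hat\gamma|$, the second has conditional mean at most $C\alpha\tau pL^2H$. By \eqref{eq:gammahat} and \eqref{eq:step}, the third has conditional mean at most
\[
C\alpha\tau\big(L^2+Mh^{-2}(\sigma+L\|\theta\|)\big)H .
\]
This is where the factor $h^{-2}$ is needed. Since $L\|\theta\|=\sigma\sqrt{p/s}\,hu$ and $h\ge1$,
\[
s\,h^{-2}(\sigma+L\|\theta\|)\le\sigma\big(s+\sqrt{ps}\,u\big)\le2\sigma(s+pu^2).
\]
Together with \eqref{eq:small}, these estimates give
\begin{equation}\label{eq:T3}
\E_kT_3\le\alpha s\,h^{p-2}(\hat\gamma-\gamma+\bar\gamma)+C\eta\alpha\mu(s+pu^2)H .
\end{equation}

\emph{Combining the terms.} Add \eqref{eq:d1}, \eqref{eq:T12} and \eqref{eq:T3}, and use $h^{p-2}=(1-u^2)H$. For a universal $C_1$,
\begin{align*}
\frac{\E_k\Phi_+-\Phi}{\alpha\|w\|^sH}
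&\le-\mu pu^2+s\big(u^2\gamma+(1-u^2)\bar\gamma\big)+C_1\eta\mu(s+pu^2)\\
&\le-(1-C_1\eta)\mu s+u^2\big(s\Lambda-(1-C_1\eta)p\mu\big).
\end{align*}
The last bracket is nonpositive by hypothesis. As $\Phi\le(1+12\eta)\|w\|^sH$, we get $\E_k\Phi_+\le e^{-\lambda}\Phi$ for any $C_2\ge C_1+12$. Iterating proves the claim.
\end{proof}

\subsection{Completing the Proof}

Fix $s=(1-C_1\eta)\min\{q,p\mu/\Lambda\}$. Then Proposition~\ref{prop:contract} applies, and $\lambda\ge(1-C\eta)q\alpha\rho_{p,q}$.

\paragraph{Step 1: Two runs with the same data.}
We show that
\begin{equation}\label{eq:sync}
\E\|w_k\|^q\le\Gamma e^{-\lambda k}(1+\|\theta_0\|^p+\|\theta_0'\|^p).
\end{equation}
Let $V_k=\tilde H(\theta_k,x_k)+\tilde H(\theta'_k,x_k)$. Since $s\le q\le p$, both $\|w_k\|^{q-s}$ and $\|w_k\|^q$ are at most $\Gamma V_k$. Apply Proposition~\ref{prop:contract} twice, exchanging the roles of the runs, to get
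\begin{equation}\label{eq:local}
\E\|w_k\|^q\le\Gamma e^{-\lambda k}\|w_0\|^sV_0 .
\end{equation}

It remains to remove the factor $\|w_0\|^s$. Let $T$ be the first time at which $\max\{h(\theta_k),h(\theta'_k)\}\le\eta^{-1/2}$. For $k<T$ we have $h(\theta_k)^{p-2}+h(\theta'_k)^{p-2}\le4\eta V_k$. So \eqref{eq:d2} gives $\E_kV_{k+1}\le e^{-\lambda}V_k$ on $\{k<T\}$, after enlarging $C_2$ if necessary. Thus $e^{\lambda(k\wedge T)}V_{k\wedge T}$ is a supermartingale.

On $\{T>k\}$, use $\|w_k\|^q\le\Gamma V_k$. On $\{T\le k\}$, apply \eqref{eq:local} from time $T$, where $\|w_T\|\le2R\eta^{-1/2}$. This yields
\[
\E\|w_k\|^q\le\Gamma e^{-\lambda k}\,\E\big[e^{\lambda(k\wedge T)}V_{k\wedge T}\big]\le\Gamma e^{-\lambda k}V_0,
\]
which proves \eqref{eq:sync}.

\paragraph{Step 2: Existence of an invariant law.}
Take a two-sided stationary version of $(x_k,\xi_k)$. Let $\theta^{[n]}$ be the run started from $0$ at time $-n$. At that time $\theta^{[n+1]}$ has $p$-th moment at most $(2\alpha\sigma)^p$. By \eqref{eq:sync}, for each fixed $j$ the quantities $\E\|\theta_j^{[n+1]}-\theta_j^{[n]}\|$ are summable in $n$. Hence $\theta_j^{[n]}$ has an almost sure limit $\theta_j^{[\infty]}$.

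The sequence $(x_j,\theta_j^{[\infty]})$ is stationary, and it satisfies \eqref{eq:sa} by continuity. Also, $\theta_j^{[\infty]}$ depends only on $(x_i,\xi_{i+1})_{i<j}$. Therefore $\bar\nu_\alpha:=\law(x_0,\theta_0^{[\infty]})$ is invariant. By \eqref{eq:d3} and Fatou's lemma, its second marginal $\nu_\alpha$ has $p$-th moment at most $\Gamma$.

\paragraph{Step 3: Arbitrary initial states.}
Fix $(x_0,\theta_0)$, $(x'_0,\theta'_0)$ and $k$. Put $n=\lceil5\eta k\rceil\le k$ and $B=1+\|\theta_0\|^p+\|\theta'_0\|^p$. Couple the data paths up to time $n$ so that $\Prob(x_n\ne x'_n)\le2^{-\lfloor n/\tau\rfloor}$. Afterwards let them move together if $x_n=x'_n$, and independently otherwise. Use the same noise in both runs.

By \eqref{eq:sync} from time $n$ and by \eqref{eq:d3}, the event $\{x_n=x'_n\}$ contributes at most $\Gamma Be^{-\lambda(k-n)}$ to $\E\|\theta_k-\theta'_k\|^q$. For the other event, condition on both data paths. By Minkowski's inequality, the conditional $L^q$ norms $N_j$ of either run satisfy $N_{j+1}+\sigma/L\le(1+2\alpha L)(N_j+\sigma/L)$. So this event contributes at most
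\[
\Gamma B\,2^{-n/\tau}e^{2\alpha pLk}\le\Gamma Be^{-\lambda k}.
\]
Here we used $n/\tau\ge5\alpha pLk$ and $\lambda\le\alpha pL$. Altogether,
\begin{equation}\label{eq:final}
\E\|\theta_k-\theta'_k\|^q\le\Gamma Be^{-(1-5\eta)\lambda k}.
\end{equation}

The cost $W_q^q$ is convex under mixtures \cite[Theorem 4.8]{Vil}. Integrating $(x'_0,\theta'_0)$ against $\bar\nu_\alpha$ therefore gives the bound of the theorem, provided $c_0$ is small enough.

Finally, let $\psi(x,\theta)$ be bounded and Lipschitz in $\theta$, uniformly in $x$. The same coupling shows that $\E\psi(x_k,\theta_k)-\E\psi(x'_k,\theta'_k)\to0$ for all pairs of initial states. By dominated convergence, any two invariant laws give $\psi$ the same integral. These functions determine the law, so $\bar\nu_\alpha$ is unique.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We analyze a slightly larger family, which also serves for Theorem~\ref{thm:light}.

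\subsection{The Construction}\label{app:construction}

Let $\tau\ge2$ be an integer. Let $(e_k)$ be a chain on $\{\pm1\}$, independent of $(y_k)$, that changes sign with probability $1/(2\tau)$ at each step. The chain $x_k=(y_k,y_{k+1},e_k)$ satisfies Assumption~\ref{a:mix}, because $(1-1/\tau)^\tau\le1/2$. Its stationary law is uniform.

Fix $\delta\in(0,1/8]$, $K>0$ and $\ell\in\{0,K\}$ such that
\[
\vartheta:=\frac{(1+9\delta)\mu}{(1-3\delta)K}<1 .
\]
With $f$ as in \eqref{eq:loss}, let $g$ be minus the gradient of
\[
f(\theta,(y,y'))-\frac\ell2\,e\,\mathbf 1\{y=y'\}\,(a^2+b^2).
\]
The added term has mean zero. When $\ell=0$, the coordinate $e$ can be discarded. The noise is $\xi_k=(\zeta_k,0)$, where $\zeta_k\in\R^2$ has density $\phi(\|\cdot\|)$ with $\phi$ positive and nonincreasing, and $\E\|\zeta_k\|^2\le\sigma^2$ for $\sigma:=\delta\mu$.

We have $\bar g(\theta)=-\mu\theta$ and $g(0,x)=0$. Consider the Hessian of $\tanh(\delta(a-b))(1-\cos z)$. Its $(a,b)$ block, mixed block and $zz$ entry have norms at most $4\delta^2$, $\sqrt2\delta$ and $1$. Hence
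\[
\|g'+\mu I\|\le K(1+\delta+\sqrt2\delta+4\delta^2)\le(1+3\delta)K .
\]
The third derivative of the same function has norm at most $1+3\sqrt2\delta+6\delta^2+8\sqrt2\delta^3\le2$. So our assumptions hold with $p=2$, $\Lambda=(1+3\delta)K$, $M=2K$ and any $L\ge\mu+\Lambda$. Note that $M\sigma\le L^2$.

Throughout this appendix we assume
\begin{equation}\label{eq:alpha}
\alpha\tau L^2\le c_1\mu,\qquad\alpha K\le\delta/2 .
\end{equation}
Then Theorem~\ref{thm:upper} and Lemma~\ref{lem:drift} apply with $p=2$ and $\eps=1/2$. The recursion reads
\begin{align}
a_{k+1}&=m_k^+a_k+\alpha(F_k+\zeta_{k+1}^{(1)}),\qquad b_{k+1}=m_k^-b_k+\alpha(-F_k+\zeta_{k+1}^{(2)}),\label{eq:ab}\\
z_{k+1}&=(1-\alpha\mu)z_k+\alpha KA_k\sin z_k,\label{eq:z}
\end{align}
where
\begin{gather*}
m_k^\pm=1-\alpha\mu+\alpha\ell e_k\mathbf 1\{y_{k+1}=y_k\}\pm\tfrac12\alpha\delta K(y_{k+1}-y_k),\\
A_k=y_k\tanh(\delta(a_k-b_k)),\qquad F_k=\delta Ky_k\tanh'(\delta(a_k-b_k))(1-\cos z_k).
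\end{gather*}
We have $|F_k|\le K$ and $|m_k^\pm-1|\le2\alpha K\le1/8$.

The sign of $z_k$ never changes, and $z_0=0$ implies $z_k=0$ for all $k$. Theorem~\ref{thm:upper} with $\theta_0=0$ therefore shows that $\nu_\alpha$ is carried by $\{z=0\}$. Consequently,
\begin{equation}\label{eq:reduce}
W_q^q(\law(\theta_k),\nu_\alpha)\ge\E|z_k|^q,\qquad\Big\|\E\theta_k-\int\theta\,d\nu_\alpha\Big\|\ge\E|z_k| .
\end{equation}
By the symmetry $z\mapsto-z$, we may assume $z_0>0$.

\subsection{The Cost of an Excursion}

The first lemma says that $z$ typically decays at a rate not much larger than $\alpha\mu$.

\begin{lem}\label{lem:quiet}
There are $z_*\in(0,\delta]$ and $\Gamma$, independent of $\alpha$, such that for each $n\ge1$ the event
\[
\mathcal Q_n=\big\{z_n\ge z_*e^{-(1+9\delta)\alpha\mu n},\ \|\theta_{n-1}\|\le\Gamma\big\}
\]
has probability at least $1/2$.
\end{lem}

\begin{proof}
By \eqref{eq:z} and \eqref{eq:alpha},
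\[
z_{k+1}\ge(1-\alpha\mu-\alpha K|A_k|)z_k\ge e^{-(1+\delta)\alpha\mu-2\alpha K|A_k|}z_k .
\]
Inequality \eqref{eq:d3} with $p=s=2$ gives $\E\|\theta_k\|\le3\sigma/L+\Gamma e^{-\alpha\mu k/4}$. Since $|A_k|\le\|\theta_k\|/4$, $K\le L$ and $\sigma=\delta\mu$,
\[
\E\Big[2\alpha K\sum_{k<n}|A_k|\Big]\le2\delta\alpha\mu n+\Gamma .
\]
By Markov's inequality, with probability at least $1/2$ both this sum and $\|\theta_{n-1}\|$ are at most four times the stated bounds on their means. Take $z_*=\min\{\delta,z_0e^{-4\Gamma}\}$.
\end{proof}

The second lemma shows that $a-b$ records the current sign $y$ throughout an excursion. Put
\[
\omega=\log\frac{1-\alpha\mu+\alpha\delta K}{1-\alpha\mu-\alpha\delta K}\in[2\alpha\delta K,\,1],\qquad\Pi_{n,j}=\prod_{i=n}^{n+j-1}\sqrt{m_i^+m_i^-}.
\]
The products $\Pi_{n,j}$ depend only on the data, and $\Pi_{n,0}=1$.

\begin{lem}\label{lem:lock}
Let $S\ge1$ and $U=4S/(\delta^2\omega)$. Suppose that
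\begin{enumerate}
\item[(i)] $\|(a_n,b_n)-U(e^{\omega y_n/4},e^{-\omega y_n/4})\|\le\omega U/32$;
\item[(ii)] $\sum_{j=0}^t1/\Pi_{n,j}\le S$;
\item[(iii)] $\sum_{j=1}^t\|\zeta_{n+j}\|/\Pi_{n,j}\le2\sigma S$.
\end{enumerate}
Then $A_{n+j}\ge1-\delta$ for $0\le j\le t$, and $z_{n+t}\ge\min\{\delta,\ e^{\alpha((1-3\delta)K-\mu)t}z_n\}$.
\end{lem}

\begin{proof}
The term containing $\ell$ vanishes whenever $y_{k+1}\ne y_k$. Hence $m_k^+/m_k^-=e^{\omega(y_{k+1}-y_k)/2}$ exactly. Telescoping gives
\[
\prod_{i=n}^{n+j-1}m_i^\pm=\Pi_{n,j}\,e^{\pm\omega(y_{n+j}-y_n)/4}.
\]
Solving \eqref{eq:ab}, we find $a_{n+j}=U\Pi_{n,j}e^{\omega y_{n+j}/4}(1+r_j^+)$, where
\[
r_j^+=\frac{e^{-\omega y_n/4}a_n}U-1+\frac\alpha U\sum_{i=1}^je^{-\omega y_{n+i}/4}\,\frac{F_{n+i-1}+\zeta^{(1)}_{n+i}}{\Pi_{n,i}} .
\]
By (i)--(iii),
\[
|r_j^+|\le e^{1/4}\Big(\frac\omega{32}+\frac{\alpha(K+2\sigma)S}U\Big)\le e^{1/4}\frac\omega{16}\le\frac\omega{12}.
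\]
In the same way, $b_{n+j}=U\Pi_{n,j}e^{-\omega y_{n+j}/4}(1+r_j^-)$ with $|r_j^-|\le\omega/12$. Condition (ii) gives $\Pi_{n,j}\ge1/S$. Therefore
\[
y_{n+j}(a_{n+j}-b_{n+j})\ge U\Pi_{n,j}\Big(2\sinh\frac\omega4-\frac\omega6\cosh\frac\omega4\Big)\ge\frac{U\Pi_{n,j}\,\omega}4\ge\frac1{\delta^2}.
\]
Thus $A_{n+j}\ge\tanh(1/\delta)\ge1-\delta$.

For fixed $A_k$, the right side of \eqref{eq:z} is increasing in $z_k$. Also, $\sin z\ge(1-\delta)z$ on $[0,\delta]$. So for $n\le k<n+t$,
\[
z_{k+1}\ge\big(1+\alpha((1-2\delta)K-\mu)\big)\min\{z_k,\delta\}\ge e^{\alpha((1-3\delta)K-\mu)}\min\{z_k,\delta\},
\]
where the last step uses $\alpha K\le\delta/2$. The exponential factor exceeds one because $\vartheta<1$. Induction finishes the proof.
\end{proof}

\begin{proposition}\label{prop:excursion}
Let $k\ge k_0:=2/(1-\vartheta)$ and $t=\lceil\vartheta k\rceil$. Let $S\ge1$ and $U=4S/(\delta^2\omega)$. Then
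\[
\Prob(z_k\ge z_*)\ \ge\ \Gamma^{-1}\,U^2\phi(\Gamma U/\alpha)\ \min_x\Prob_x\Big(\sum_{j=0}^t\frac1{\Pi_{0,j}}\le S\Big).
\]
Here $\Prob_x$ is the law of the data started from $x$, and $\Gamma$ does not depend on $\alpha$, $k$ or $S$.
\end{proposition}

\begin{proof}
Put $n=k-t\ge1$. The definition of $\vartheta$ gives $((1-3\delta)K-\mu)t\ge(1+9\delta)\mu n$. So $z_k\ge z_*$ whenever $\mathcal Q_n$ and (i)--(iii) all hold. We bound the probabilities of these events in turn.

The event $\mathcal Q_n$ has probability at least $1/2$. It is determined by $x_0,\dots,x_n$ and $\zeta_1,\dots,\zeta_{n-1}$, because $z_n$ does not involve $\zeta_n$. Condition on these variables. On $\mathcal Q_n$, the vector $(a_n,b_n)-\alpha\zeta_n$ is fixed and has norm at most $\Gamma$. Condition (i) asks that $\zeta_n$ lie in a certain disc of radius $\omega U/(32\alpha)\ge\delta KU/16$. As $U\ge1$, this disc lies within distance $\Gamma U/\alpha$ of the origin. Its probability is at least $\Gamma^{-1}U^2\phi(\Gamma U/\alpha)$.

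Given everything up to time $n$, the Markov property bounds the probability of (ii) below by the stated minimum. Given in addition the future data, and on (ii), the sum in (iii) has mean at most $\sigma S$. So (iii) has conditional probability at least $1/2$.
\end{proof}

\subsection{Completing the Proof}

Take $\ell=0$, $\tau=2$, $K=\Lambda/(1+3\delta)$ and $L=\Lambda+\mu$. Choose $\delta\le\eps/9$ so small that $\vartheta<1$ and
\begin{equation}\label{eq:delta}
(p+\delta)(1+2\delta)\vartheta\le(1+\eps)\,p\mu/\Lambda .
\end{equation}
This is possible because $\vartheta\to\mu/\Lambda<1$ as $\delta\to0$. Let $\phi(r)$ be proportional to $(1+r/r_0)^{-(p+2+\delta)}$, with $r_0$ so small that $\E\|\zeta_1\|^p\le\sigma^p$. Choose $\alpha_0\le1$ so that \eqref{eq:alpha} holds for all $\alpha\le\alpha_0$.

Lemma~\ref{lem:quiet} alone gives
\begin{equation}\label{eq:branch1}
\E z_k^q\ge\tfrac12z_*^p\,e^{-(1+\eps)q\alpha\mu k}.
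\end{equation}

For the other branch of \eqref{eq:rho}, note that \eqref{eq:alpha} implies $\alpha K^2\le\mu$. Hence
\[
\sqrt{m_k^+m_k^-}\ge\sqrt{(1-\alpha\mu)^2-(\alpha\delta K)^2}\ge e^{-(1+\delta)\alpha\mu-4(\alpha\delta K)^2}\ge e^{-(1+2\delta)\alpha\mu}.
\]
So (ii) holds surely with $S=\frac2{\alpha\mu}e^{(1+2\delta)\alpha\mu t}$. For this choice, $1\le U\le\Gamma\alpha^{-2}e^{(1+2\delta)\alpha\mu t}$. Proposition~\ref{prop:excursion} gives
\[
\Prob(z_k\ge z_*)\ge\Gamma^{-1}\alpha^{p+2+\delta}U^{-(p+\delta)}\ge\Gamma^{-1}\alpha^{3p+3}e^{-(p+\delta)(1+2\delta)\alpha\mu t}.
\]
Using $t\le\vartheta k+1$ and \eqref{eq:delta}, we obtain
\begin{equation}\label{eq:branch2}
\E z_k^q\ge z_*^p\,\Prob(z_k\ge z_*)\ge\Gamma^{-1}\alpha^{3p+3}e^{-(1+\eps)\alpha p\mu^2k/\Lambda}.
\end{equation}
Since $q\rho_{p,q}=\min\{q\mu,p\mu^2/\Lambda\}$, the theorem follows from \eqref{eq:reduce}, \eqref{eq:branch1} and \eqref{eq:branch2}.\qed

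\section{Proof of Theorem~\ref{thm:light}}\label{app:light}

\paragraph{Part (a).}
Set $p=c_0\mu/(4\alpha\tau L^2)\ge2$. Our assumptions hold for this $p$, with $\sigma$ replaced by $p\sigma$ and with $\Lambda=2L$. Moreover,
\[
\alpha\tau(pL^2+Mp\sigma)\le2\alpha\tau pL^2=c_0\mu/2 .
\]
Theorem~\ref{thm:upper} with $\eps=1/2$ gives
\[
r_q(\alpha)\ge\frac{\alpha\mu}2\min\Big\{1,\frac{p\mu}{4L}\Big\}=\min\Big\{\frac{\alpha\mu}2,\ \frac{c_0\mu^3}{32\tau L^3}\Big\}.
\]

\paragraph{Part (b).}
Use the construction of Appendix~\ref{app:construction} with $\delta=1/8$ and $\ell=K=L/2$. Then $\vartheta=3.4\,\mu/K<1$ and $\mu+(1+3\delta)K\le L$. Condition \eqref{eq:alpha} holds for every stepsize under consideration, because $\alpha K\le c_1\le1/16$. Let $\zeta_k$ be an isotropic Gaussian vector with $\E\|\zeta_k\|^2=\sigma^2$. The hypotheses of (a) then hold.

Fix $\alpha$. In this part we choose $S$ independently of $t$, so the jump in Proposition~\ref{prop:excursion} has a cost that does not depend on $k$. We estimate the probability of (ii) by a change of measure.

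Put $\varphi=1/(2\tau)$ and $\iota=16\mu/K\le1/4$. Under a new law $\mathbb Q_x$, leave $(y_k)$ unchanged. Let $e_k$ move from $+1$ to $-1$ with probability $\varphi(1-\iota)$, and from $-1$ to $+1$ with probability $\varphi(1+\iota)$. The data still form a finite irreducible chain. The stationary mean of $e_k\mathbf 1\{y_{k+1}=y_k\}$ is now $\iota/2$.

The inequality $\log(1+r)\ge r-r^2$, valid for $|r|\le1/2$, gives
\[
\log\sqrt{m_k^+m_k^-}\ge-\alpha\mu+\alpha Ke_k\mathbf 1\{y_{k+1}=y_k\}-4\alpha^2K^2 .
\]
The stationary mean of the right side is $\alpha(7\mu-4\alpha K^2)>0$. By the ergodic theorem, $\Pi_{0,j}$ grows exponentially, $\mathbb Q_x$-almost surely. Hence there is a finite $S\ge1$, depending on $\alpha$, such that $\mathbb Q_x(\sum_{j\ge0}1/\Pi_{0,j}\le S)\ge1/2$ for all eight states $x$.

From any state, the $\chi^2$-divergence of the new one-step law from the original one equals $\iota^2\varphi/(1-\varphi)\le\iota^2/\tau$. The likelihood ratio over $t$ steps therefore has second moment at most $e^{t\iota^2/\tau}$ under $\Prob_x$. By the Cauchy--Schwarz inequality,
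\[
\Prob_x\Big(\sum_{j=0}^t\frac1{\Pi_{0,j}}\le S\Big)\ge\frac14e^{-t\iota^2/\tau}\qquad\text{for all }t\text{ and }x .
\]

Insert this bound into Proposition~\ref{prop:excursion}. The factor $U^2\phi(\Gamma U/\alpha)$ is positive and does not depend on $k$. Since $W_q\ge W_1\ge\E z_k\ge z_*\Prob(z_k\ge z_*)$, we conclude that
\[
r_q(\alpha)\le\frac{\vartheta\iota^2}\tau\le\frac{C\mu^3}{\tau L^3}.
\]
Lemma~\ref{lem:quiet} also gives $r_q(\alpha)\le(1+9\delta)\alpha\mu\le3\alpha\mu$. The two bounds prove (b).\qed

\end{document}
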